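# Two Indices Are Needed to Check a Causal Dimension Reduction: A Cramér–Wold Theorem for Exposure-Response Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sufficient dimension reduction replaces $p$ continuous exposures by a few linear indices and reports the confounder-adjusted exposure-response surface of those indices. We ask whether these reduced surfaces, taken over all choices of indices, determine the full surface. Without confounding, single indices suffice, by the Cramér–Wold theorem. We show that adjustment changes the answer, even when every confounder is measured and none modifies the effect. For each $p\ge2$ there is a model with bounded exposures, strong positivity and any prescribed finite smoothness in which the mixture has an effect, yet the adjusted curve of every index is exactly zero. For bounded exposures and a sufficiently smooth propensity score, two indices always suffice. As a consequence, a candidate reduction is causally sufficient if and only if no *pair* of added indices changes its surface. For Gaussian exposures with confounded variance we give an exact criterion: $d$ indices always suffice when $p-d\le4$, and a binary confounder can defeat them when $p-d\ge5$.

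## 1 Introduction

Studies of environmental mixtures aim to learn the exposure-response surface (ERS) $\mu(x)=\mathbb E(Y^x)$ of an exposure $X\in\mathbb R^p$. Because this surface is hard to estimate and to display, the mixture is often summarized by weighted sums of its components (Carrico et al., 2015; Keil et al., 2020). Causal sufficient dimension reduction (CSDR) gives this practice a target (Nabi et al., 2022; Hsiao, Chang and Nabi, 2026). It assumes that $\mu(x)=g(\beta^\top x)$ and seeks the smallest such column space, the *causal central mean subspace* (CCMS).

The last step in Hsiao et al. (2026) treats $Z=\beta^\top X$ as the exposure and adjusts for confounders $C$. This produces the reduced surface $\mathbb E\{\mathbb E(Y\mid Z=z,C)\}$. The step can be carried out for any $\beta$, and its nuisance functions involve only $Z$ and $C$, whereas their main estimators of $\beta$ need nuisance functions of all $p$ exposures. It is therefore natural to ask how much the reduced surfaces reveal on their own. If every index has a flat adjusted curve, is the mixture without effect? If adding an index to $Z$ never changes the surface, is $Z$ sufficient?

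In ordinary regression both answers are yes, by the theorem of Cramér and Wold (1936). That fact underlies projection-based model checks (Bierens, 1982; Escanciano, 2006). In causal inference, flatness of a single adjusted curve can be tested (Westling, 2022), and the meaning of the effect of one aggregated treatment has been studied (VanderWeele and Hernán, 2013; Tsao et al., 2026). To our knowledge, the information carried jointly by all aggregations has not been examined.

Our work also draws on integral geometry, whose link to the Cramér–Wold theorem is classical (see Boman and Lindskog, 2009). We show that adjustment turns the Radon transform into a weighted one. Boman (1993) found a smooth positive weight in the plane whose transform is not injective. Goncharov and Novikov (2018) gave examples for hyperplanes in higher dimensions, with weights that are smooth only almost everywhere. Transforms along lines in $\mathbb R^p$, $p\ge3$, are injective for twice continuously differentiable positive weights (Markoe and Quinto, 1985; Finch, 1986), but not for all continuous ones (Goncharov and Novikov, 2019). These results do not settle our question. The weights produced by confounding have a constrained form, and they need not be smooth.

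Our contributions are the following. (i) For bounded exposures, we prove that two-index surfaces determine the ERS, and we characterize the CCMS through reduced surfaces alone. (ii) We prove that one index is not enough, in every dimension $p\ge2$. The main step shows that confounding can produce any sufficiently smooth finite sum of positive product weights exactly. (iii) For Gaussian exposures with confounded variance, we find the exact dimension and the exact strength of confounding at which determination fails.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples and a valid single-index diagnostic, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Reduced exposure-response surfaces

### 2.1 Setup and identification

We observe $(Y,X,C)$ with $\mathbb E|Y|<\infty$, where $X$ takes values in an open convex set $\mathcal X\subseteq\mathbb R^p$. Let $m(x,c)=\mathbb E(Y\mid X=x,C=c)$, and let $\pi(x\mid c)>0$ be the generalized propensity score. We assume consistency and conditional ignorability throughout, so that $\mu(x)=\mathbb E\{m(x,C)\}$. The *exposure mechanism* is $\pi$ together with the law of $C$.

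Write $P_B$ for the orthogonal projection onto a subspace $B$. A subspace $S$ is *sufficient* if $\mu(x)$ depends on $x$ only through $P_Sx$. The CCMS is the smallest sufficient subspace. A *flat* is an affine subspace, and $\int_L$ denotes Lebesgue integration over $L\cap\mathcal X$.

**Definition 1 (Reduced surface).** For a subspace $B$, a point $z\in P_B\mathcal X$ and $L=z+B^\perp$, let
$$
m_B(z,c)=\frac{\int_L m(\cdot,c)\,\pi(\cdot\mid c)}{\int_L\pi(\cdot\mid c)},\qquad \mu_B(z)=\mathbb E\{m_B(z,C)\}.
$$
We call $\mu_B$ a *$d$-index surface* when $\dim B=d$. For $B=\mathbb R^p$ we set $\mu_B=\mu$.

Here $m_B(z,c)=\mathbb E(Y\mid P_BX=z,C=c)$. Thus $\mu_B$ is the functional in Corollary 1 of Hsiao et al. (2026), evaluated at an arbitrary subspace. It is the common target of the regression, weighting and doubly robust estimators applied to $(Y,P_BX,C)$.

We work under the outcome part of their additive confounding model. Section 4.2 shows that a restriction of this kind is needed.

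**Assumption 1 (No effect modification).** We have $m(x,c)=\mu(x)+h(c)$ with $\mathbb E\,h(C)=0$, and $\mu$ is bounded and continuous on $\overline{\mathcal X}$.

**Definition 2 (Regular mechanism).** For an integer $r\ge1$, the mechanism is *$r$-regular* if:

(a) $\mathcal X$ is bounded;

(b) $\pi(x\mid c)\ge\varepsilon>0$ for all $x\in\mathcal X$ and all $c$;

(c) the functions $\pi(\cdot\mid c)$ have extensions to $\mathbb R^p$ whose $\mathcal C^r$ norms are bounded uniformly in $c$.

### 2.2 From the classical to the causal Cramér–Wold problem

Under Assumption 1, $\mu_B(z)=T\mu(z+B^\perp)$, where for a flat $L$ meeting $\mathcal X$
$$
Tf(L)=\int_L f(x)\,W(x,L)\,dx,\qquad W(x,L)=\mathbb E\left\{\frac{\pi(x\mid C)}{\int_L\pi(\cdot\mid C)}\right\}. \tag{1}
$$
For a given mechanism, we say that the $d$-index surfaces *determine the ERS* if the linear map $\mu\mapsto(\mu_B)_{\dim B=d}$ is one-to-one. An analyst who does not model $\pi$ needs a criterion that makes no reference to the mechanism.

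**Definition 3 (Added-index check).** A subspace $S$ *passes the $j$-index check* if, for every $B\supset S$ with $\dim B=\dim S+j$, the value $\mu_B(z)$ depends on $z$ only through $P_Sz$.

A sufficient subspace passes every check. For $S=\{0\}$, passing means that all $j$-index surfaces are flat.

If $X$ and $C$ are independent, then $W$ is a function of $x$ times a function of $L$. The Cramér–Wold theorem, applied on each fiber of $P_S$, then shows that passing the one-index check implies sufficiency. Under confounding each stratum has its own denominator in (1), and $W$ no longer factorizes.

## 3 Recovering the CCMS from reduced surfaces

### 3.1 Two indices suffice

**Theorem 1 (Causal Cramér–Wold theorem).** *Suppose that Assumption 1 holds and that the mechanism is $r$-regular.*

*(a) If $2\le d<p$ and $2r\ge p-d$, the $d$-index surfaces determine the ERS.*

*(b) If $\dim S=s\le p-2$ and $2r\ge p-s-2$, then $S$ is sufficient if and only if it passes the two-index check.*

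The proof is in Appendix C.1.

Suppose that $2r\ge p-2$ and that the CCMS has dimension $d_0\le p-2$. By part (b), the CCMS is the smallest subspace that passes the two-index check. It can therefore be read off from surfaces with at most $d_0+2$ indices, by a rule that is the same for all mechanisms.

The proof follows the layer-by-layer strategy of Finch (1986). Its local step uses the mixture form of (1), and so needs no derivative of $W$ with respect to $L$.

### 3.2 One index does not suffice

**Theorem 2 (An effect that no index detects).** *Let $p\ge2$ and $r\ge1$.*

*(a) There are an $r$-regular mechanism with a real-valued confounder and a nonconstant $\mu\in\mathcal C^r(\mathbb R^p)$ such that, under Assumption 1, every one-index surface is identically zero.*

*(b) For each $0\le s\le p-2$ there is a model satisfying Assumption 1, with an $r$-regular mechanism and $\mu\in\mathcal C^r$, in which an $s$-dimensional subspace passes the one-index check although the CCMS is $\mathbb R^p$.*

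The proof is in Appendix C.3.

Since $r$ is arbitrary, the example can be taken within the class covered by Theorem 1. Two is therefore the exact number of indices needed. A forward search that stops when no single added index changes the surface can stop at the wrong dimension, even with unlimited data.

The difficulty in Theorem 2 is that $W$ cannot be chosen freely, because the numerator and denominator in (1) come from the same density. The next result removes this obstacle. Let $\mathbb B$ be the closed unit ball, and let $\mathcal H$ be the compact manifold with boundary formed by the hyperplanes that meet $\mathbb B$.

**Proposition 1 (Weights generated by confounding).** *Let $\mathcal X=\{|x|<10\}$. For $p\ge2$ and $r\ge1$ there is an integer $M\ge r$ with the following property. Given finitely many positive functions $\rho_l\in\mathcal C^M(\overline{\mathcal X})$ and $b_l\in\mathcal C^M(\mathcal H)$, there are an $r$-regular mechanism with a real-valued confounder and a constant $\gamma>0$ such that*
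$$
W(x,H)=\gamma\sum_l b_l(H)\rho_l(x)\qquad\text{for all }H\in\mathcal H,\ x\in H\cap\mathbb B .
$$

The proof is in Appendix C.2.

The idea is that probability mass placed outside $\mathbb B$ changes the denominators in (1) while leaving the shape of the density on $\mathbb B$ intact. The result resembles the approximation theorem for mixed logit models (McFadden and Train, 2000), with hyperplanes as choice sets. Here the representation is exact, which is what exact cancellation in Theorem 2 requires.

### 3.3 Gaussian exposures

Log-concentrations are often modeled as Gaussian, and Theorem 1 does not cover unbounded exposures. For $k\ge5$ define
$$
\kappa_k=\frac{1+\sin(2\pi/k)}{1-\sin(2\pi/k)}.
$$

**Theorem 3 (Gaussian threshold).** *Suppose that Assumption 1 holds and that $X\mid C\sim N_p\{0,\sigma^2(C)I\}$, where $\sigma^2(C)\in[v,\kappa v]$ for some $v>0$ and $1\le\kappa<\infty$. Let $1\le d<p$ and $k=p-d$.*

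*(a) The $d$-index surfaces determine the ERS if and only if*
$$
\Lambda(a)=\mathbb E\big[\{1+2a\sigma^2(C)\}^{-k/2}\big]
$$
*has no complex zero with $\operatorname{Re}a\ge0$.*

*(b) This condition holds if $k\le4$, or if $k\ge5$ and $\kappa<\kappa_k$.*

*(c) If $k\ge5$ and $\kappa\ge\kappa_k$, there are a mechanism of this form with binary $C$ and a number $y>0$ such that all $d$-index surfaces of $\mu(x)=\cos(y|x|^2)$ are identically zero.*

The proof is in Appendix C.4.

In this family one index always suffices for up to five exposures, while $p-4$ indices are needed for larger $p$. The critical variance ratio falls quickly with dimension: $\kappa_5\approx39.9$, $\kappa_8\approx5.83$, $\kappa_{20}\approx1.89$, and $\kappa_k=1+4\pi/k+O(k^{-2})$.

For $d\ge2$, part (a) reduces to a convolution equation on a half-line, of the kind treated by Nyman (1950). For $d=1$ the equation has variable coefficients, and we give a direct argument that covers both cases. The boundary $k/2=2$ is also the critical shape parameter for infinite divisibility of gamma scale mixtures (Kristiansen, 1994).

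## 4 Interpreting reduced surfaces

### 4.1 An example with ten exposures

Take $p=10$ and $d=2$, the dimensions of the simulation study in Hsiao et al. (2026). Let $\sigma^2(C)=1$ with probability $4/85$ and $\sigma^2(C)=6$ otherwise, and let
$$
\mu(x)=\cos(|x|^2/6).
$$
Since $(1+2\mathrm i)^4=-7-24\mathrm i=-\tfrac{81}{4}(1+\mathrm i/3)^4$, we have $\Lambda(\mathrm i/6)=0$. Every two-index surface is therefore zero, although $\mu$ ranges over $[-1,1]$.

The same example can be written with homoscedastic errors. Let $X=C+\varepsilon_X$ with $\varepsilon_X\sim N_{10}(0,I)$ independent of $C$. Let $C=0$ with probability $4/85$ and $C\sim N_{10}(0,5I)$ otherwise. In both versions $\mu_B(z)=\mathbb E\,\mu(z+P_{B^\perp}X)$, and $X$ has the same law. The failure thus occurs inside the full additive confounding model of Hsiao et al. (2026, Assumption 6).

### 4.2 Effect modification

Without Assumption 1, no $d<p$ suffices. Let $\mathcal X$ be the open unit ball, let $u(x)=1-|x|^2$, and let $C$ be a fair coin. Let $\gamma_j$ be the mean of $(1-|w|^2)^j$ over the unit ball of $\mathbb R^{p-d}$. Set
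$$
\pi(\cdot\mid0)\propto1,\quad \pi(\cdot\mid1)\propto1+u,\quad m(\cdot,0)=\frac u{\gamma_1},\quad m(\cdot,1)=-\frac{u/\gamma_1+\gamma_1u^2/\gamma_2}{1+u}.
$$
The uniform mean of $u^j$ over $(z+B^\perp)\cap\mathcal X$ is $\gamma_ju(z)^j$. Hence $m_B(z,0)=u(z)=-m_B(z,1)$, and all $d$-index surfaces vanish. But
$$
\mu=\frac{\gamma_2-\gamma_1^2}{2\gamma_1\gamma_2}\cdot\frac{u^2}{1+u}
$$
is not constant, because $\gamma_2>\gamma_1^2$.

### 4.3 A valid single-index diagnostic

The loss of information comes from averaging over $C$ after conditioning on the index. The argument of Bierens (1982) still applies if one examines residuals instead.

**Proposition 2 (Residual check).** *Under Assumption 1, a proper subspace $S$ is sufficient if and only if $\mathbb E\{Y-m_S(P_SX,C)\mid b^\top X\}=0$ almost surely for every $b\in\mathbb R^p$.*

The proof is in Appendix C.5.

## 5 Discussion

Flat adjusted curves for all weighted sums of a mixture do not establish that the mixture has no effect. With bounded exposures, a smooth propensity score and no effect modification, flat surfaces for all pairs of weighted sums do establish it. The same distinction governs the checking of a fitted reduction. These findings do not conflict with the consistency results of Hsiao et al. (2026), whose estimator of the CCMS starts from the full exposure.

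Our results concern population quantities, and we have not studied the power of tests based on them. The confounder in Theorem 2 takes a continuum of values. We do not know whether finitely many values suffice when the exposure is bounded. We also do not know whether the number of derivatives in Theorem 1 must grow with $p$.

# Appendix

## A Assumptions and cited results

Any mechanism and any $\mu$ below define a causal model through $Y^x=\mu(x)+h(C)+\varepsilon_Y$, with independent Gaussian noise $\varepsilon_Y$. For $r\ge3$ the models of Theorem 2 therefore satisfy Assumptions 1 and 2 of Hsiao et al. (2026). The CCMS always exists in our setting. Since $\mathcal X$ is convex, it is the orthogonal complement of the space of directions in which the distributional derivative of $\mu$ vanishes.

We use two results on the Radon transform $RF(\theta,t)=\int_{\theta^\top x=t}F$.

**(R1)** For $F\in L^2(\mathbb R^{k+1})$ supported in the unit ball, $\|RF\|_{L^2(S^k\times\mathbb R)}$ is bounded above and below by constant multiples of the Sobolev norm $\|F\|_{-k/2}$ (Natterer, 1986, Theorem II.5.1).

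**(R2)** If $F$ is a Schwartz function and $RF(\theta,t)=0$ whenever $|t|>a$, then $F(x)=0$ for $|x|>a$ (Helgason, 1999, Theorem I.2.6).

The letter $K$ denotes constants that may change from line to line.

## B Technical Lemmas

### B.1 Intermediate result for Theorem 1

**Lemma S1 (Local uniqueness).** *Let the mechanism be $r$-regular and let $1\le k\le\min(2r,p-1)$. There is $\delta>0$ with the following property. Let $E$ be a $(k+1)$-flat, let $x_0\in E\cap\mathcal X$, and let $f$ be bounded and continuous on $E\cap\mathcal X$, with $f(x)=0$ when $|x-x_0|\ge\delta$. If $Tf(L)=0$ for all $k$-flats $L\subset E$ meeting $\mathcal X$, then $f=0$ on $E\cap\mathcal X$.*

*Proof.* Extend $f$ by zero to $E$, and let $R$ be the Radon transform within $E$. Let $\bar\pi$ be an upper bound for $\pi$, and put
$$
a_c(L)=\frac{\int_L1}{\int_L\pi(\cdot\mid c)}\in[1/\bar\pi,1/\varepsilon],\qquad \Delta_c=\pi(\cdot\mid c)-\pi(x_0\mid c).
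$$
The equation $Tf(L)=0$ reads
$$
\mathbb E\{a_C(L)\pi(x_0\mid C)\}\,Rf(L)=-\mathbb E\{a_C(L)R[f\Delta_C](L)\}.
$$
Hence $|Rf|\le\bar\pi\varepsilon^{-2}\,\mathbb E|R[f\Delta_C]|$. This bound also holds on flats that miss $\mathcal X$.

In orthonormal coordinates $y$ on $E$, put $F(y)=f(x_0+\delta y)$ and $\psi_c(y)=\chi(y)\Delta_c(x_0+\delta y)$. Here $\chi$ is a fixed smooth cutoff equal to one on the unit ball. The bound becomes $|RF|\le\bar\pi\varepsilon^{-2}\,\mathbb E|R[\psi_CF]|$.

For $\delta\le1$ we have $\|\psi_c\|_{\mathcal C^r}\le K\delta$ uniformly in $c$, $x_0$ and $E$. By the Leibniz rule, multiplication by $\psi_c$ has norm at most $K\delta$ on the Sobolev spaces of orders $0$ and $r$. By interpolation and duality, the same is true at order $-k/2$. Minkowski's inequality and (R1) now give
$$
\|F\|_{-k/2}\le K\sup_c\|\psi_cF\|_{-k/2}\le K\delta\|F\|_{-k/2}.
$$
For small $\delta$ this forces $F=0$ almost everywhere, and continuity finishes the proof. ∎

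### B.2 Intermediate results for Proposition 1 and Theorem 2

**Notation.** In this subsection $\mathcal X=\{|x|<10\}$ and
$$
J=(p+1)(p+2)/2,\qquad M=J(r+p+2)+1 .
$$
We write $H=\{\theta^\top x=t\}$ with $|\theta|=1$, identifying $(\theta,t)$ with $(-\theta,-t)$. Thus $\mathcal H=\{|t|\le1\}$. Let $\|\cdot\|$ be the norm of $\mathcal C^M(\mathcal H)$, and let $R[u](H)=\int_{H\cap\mathcal X}u$. For $H\in\mathcal H$ the ball $H\cap\mathcal X$ varies smoothly, so $R$ maps $\mathcal C^M(\overline{\mathcal X})$ into $\mathcal C^M(\mathcal H)$.

The first lemma uses the oscillating layers of Boman (1993). We alternate the direction of oscillation, so that the weight is a finite sum of products and is of class $\mathcal C^M$ in every dimension.

**Lemma S2 (An annihilating weight).** *There are a nonzero $f\in\mathcal C^{M+1}(\mathbb R^p)$ vanishing outside $\mathbb B$, and finitely many positive $\rho_l\in\mathcal C^M(\overline{\mathcal X})$ and $b_l\in\mathcal C^M(\mathcal H)$, such that $\sum_lb_lR[f\rho_l]=0$ on $\mathcal H$.*

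*Proof.* Let $\zeta\in\mathcal C_c^\infty(1,2)$ take both signs. Let $\chi\in\mathcal C_c^\infty(-0.9,0.9)$ equal one on $[-0.8,0.8]$. Put $i_j=1$ for odd $j$ and $i_j=2$ for even $j$, and define
$$
f(x)=A\sum_{j\ge1}4^{-j(M+2)}\,\zeta\{2^j(1-|x|^2)\}\,\chi(x_{i_j})\cos(4^jx_{i_j}).
$$
The terms have disjoint supports, and the $j$th has $\mathcal C^{M+1}$ norm $O(4^{-j})$. So $f\in\mathcal C^{M+1}$. Choose $A>0$ so that $|f|\le1/2$. Write $\delta=1-t^2$.

*Step 1: $f$ takes both signs on $H$ whenever $|t|<1$.* Pick $y\in H$ with $|y|=1$, and $i\in\{1,2\}$ with $|y_i|\le2^{-1/2}$. Consider large $j$ with $i_j=i$. The segment from $t\theta$ to $y$ crosses the $j$th layer, and $\chi(x_i)=1$ there. The factor $\zeta$ is positive on one subsegment and negative on another, each of length of order $2^{-j}$.

If $x_i$ varies along the segment, the cosine changes sign on the first subsegment. If $x_i$ is constant, then $\cos(4^jx_i)$ and $\cos(4^{j+2}x_i)$ are not both zero, and $\zeta$ supplies the two signs.

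*Step 2: $R[f^2]\ge K^{-1}\delta^{4M+p+7}$ for small $\delta$.* Every point of $H\cap\mathbb B$ is within $\sqrt\delta$ of $t\theta$. Choose $i\in\{1,2\}$ with $|\theta_i|\le2^{-1/2}$. Then $\chi(x_i)=1$ on $H\cap\mathbb B$, and the gradient of $x_i$ along $H$ has length at least $2^{-1/2}$.

Choose $j$ with $i_j=i$ and $2\le2^j\delta<8$. On $H\cap\mathbb B$ the argument of $\zeta$ takes every value in $(1,2)$ and is $2^{j+1}$-Lipschitz. So $|\zeta|\ge K^{-1}$ on a ball in $H$ of radius $K^{-1}2^{-j}$. The mean of $\cos^2(4^jx_i)$ over this ball tends to $1/2$ as $j\to\infty$, uniformly in $H$. Hence $R[f^2]\ge K^{-1}4^{-2j(M+2)}2^{-j(p-1)}$, as claimed.

*Step 3: for $\rho\in\mathcal C^\infty$, the ratio $R[f\rho]/R[f^2]$ extends to an element of $\mathcal C^M(\mathcal H)$ that vanishes at $|t|=1$.* Let $\delta$ be small. If the $j$th term of $f$ is not identically zero on $H$, then $2^{-j}<\delta$ and $|\theta_{i_j}|\le0.95$. Integrate by parts along the gradient of $x_{i_j}$ within $H$. Each integration gains $K4^{-j}$ from the cosine and loses at most $K2^j$ from the other factors. Summing over $j$ gives $R[f\rho]=O(\delta^N)$ for every $N$.

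The function $u=R[f\rho]$ is of class $\mathcal C^{M+1}$ in $(\theta,t)$. In local coordinates, Taylor's theorem gives, for $|\alpha|\le M$ and small $s>0$,
$$
|\partial^\alpha u(H)|\le K\Big\{s^{-M}\sup_{|H'-H|\le s}|u(H')|+s\Big\}.
$$
Taking $s$ to be a high power of $\delta$ shows that these derivatives are also $O(\delta^N)$ for every $N$. The denominator $R[f^2]$ is of class $\mathcal C^M$ and is positive for $|t|<1$. By Step 2, the ratio and its derivatives up to order $M$ tend to zero as $\delta\to0$.

*Step 4: the weight.* Write $q_l=R[f\rho_l]/R[f^2]$. Take $\rho_1=1+f$ and $\rho_2=1-f$. By Step 3 with $\rho=1$, we have $q_1,q_2\in\mathcal C^M(\mathcal H)$ and $q_1>0>q_2$ near $|t|=1$.

At any $H$ with $|t|<1$, Step 1 provides positive smooth functions $\rho$ that give $R[f\rho](H)$ either sign. By compactness we can add finitely many of them so that, at each $H\in\mathcal H$, some $q_l$ is positive and some is negative.

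The function $\lambda\mapsto\sum_lq_l(H)e^{\lambda q_l(H)}$ then has positive derivative and takes both signs. Its unique root $\lambda(H)$ is of class $\mathcal C^M$ by the implicit function theorem. Set $b_l=e^{\lambda q_l}$. ∎

For the next two lemmas, fix a positive $\rho\in\mathcal C^M(\overline{\mathcal X})$. Let $\mathcal K$ be the set of $b\in\mathcal C^M(\mathcal H)$ that can be written as
$$
b(H)=\int\frac{\nu(dc)}{R[\rho+\omega_c](H)},\qquad H\in\mathcal H. \tag{2}
$$
Here $\nu$ is a finite measure on a standard Borel space. The functions $\omega_c(x)$ are jointly measurable, nonnegative, zero on $\mathbb B$, and bounded in $\mathcal C^r(\overline{\mathcal X})$ uniformly in $c$. Taking disjoint unions shows that $\mathcal K$ is a convex cone. Fix also a smooth $\omega_*\ge0$ that vanishes on $\mathbb B$ and equals one for $|x|\ge2$.

**Lemma S3 (Interior point).** *The cone $\mathcal K$ has an interior point in $\mathcal C^M(\mathcal H)$.*

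*Proof.* *Step 1: radial perturbations.* Let $F\in\mathcal C_c^\infty(-2,2)$ be even, and define $w_F$ on $\mathbb R^p$ by $\widehat w_F(\xi)=\widehat F(|\xi|)$. This is a Schwartz function whose integral over $\{\theta^\top x=t\}$ is $F(t)$. By (R2) it vanishes for $|x|\ge2$. Fourier inversion gives
$$
\|w_F\|_{\mathcal C^r}\le K\|F\|_{\mathcal C^{r+p+1}}. \tag{3}
$$
If $4<|y|<6$, then $w_F(\cdot-y)$ is supported in $\{2<|x|<8\}$, and $R[w_F(\cdot-y)]=F(\theta^\top y-t)$.

*Step 2: Fourier series on $\mathcal H$.* Fix $H_0\in\mathcal H$ and $y_0\in H_0$ with $|y_0|=5$. Choose $y_1,\dots,y_J$ with $|y_j-y_0|<1$ such that a quadratic polynomial is determined by its values at these points. Put
$$
\phi_j(H)=(\theta^\top y_j-t)^2/100\in[0,1/2].
$$
The matrix $(\theta,t)(\theta,t)^\top$ is a linear function of $\phi=(\phi_j)$. Hence $\phi$ embeds $\mathcal H$ smoothly in the torus $\mathbb T^J=(\mathbb R/2\pi\mathbb Z)^J$.

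Choose a bounded linear extension operator from $\mathcal C^M(\mathcal H)$ to $\mathcal C^M(\mathbb T^J)$. Let $\mathcal Fv$ be the sequence of Fourier coefficients of the extension of $v$. With $|a|_M=\sup_{n\in\mathbb Z^J}(1+|n|)^M|a_n|$, and since $M>J$,
$$
v=\sum_n(\mathcal Fv)_ne^{\mathrm in^\top\phi},\qquad|\mathcal Fv|_M\le K\|v\|. \tag{4}
$$

*Step 3: averaging over phases.* Let $\eta\in\mathcal C_c^\infty(-2,2)$ be even and equal to one on $[-1,1]$. For a small $\epsilon>0$ put
$$
\eta_j(H)=\eta(\theta^\top y_j-t),\qquad u=R[\rho+\omega_*],\qquad\epsilon_n=\epsilon(1+|n|)^{-(r+p+1)}.
$$
For $n\in\mathbb Z^J$ and $\vartheta\in\mathbb T^J$, let $F_j(s)=\eta(s)\cos(n_js^2/100+\vartheta_j)$ and
$$
\omega_{n,\vartheta}=\omega_*-\epsilon_n\sum_jw_{F_j}(\cdot-y_j).
$$
By (3) the subtracted term has $\mathcal C^r$ norm at most $K\epsilon$, and it is supported where $\omega_*=1$. For small $\epsilon$ this family is therefore allowed in (2). It satisfies
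$$
R[\rho+\omega_{n,\vartheta}]=u-\epsilon_n\sum_j\eta_j\cos(n_j\phi_j+\vartheta_j).
$$

Let $d\vartheta$ be normalized Lebesgue measure, and put $e(\vartheta)=\exp(-\mathrm i\sum_j\vartheta_j)$. For small $s\in\mathbb R^J$, expansion of the geometric series gives
$$
\int\frac{d\vartheta}{1-\sum_js_j\cos\vartheta_j}=G_0(s),\qquad
\int\frac{e(\vartheta)\,d\vartheta}{1-\sum_js_j\cos\vartheta_j}=\frac{J!}{2^J}\Big(\prod_js_j\Big)\{1+G_1(s)\},
$$
where $G_0$ and $G_1$ are real analytic and $G_1(0)=0$. Indeed, only monomials that are odd in every $s_j$ contribute to the second integral.

Take $s_j=\epsilon_n\eta_j/u$ and shift each $\vartheta_j$ by $n_j\phi_j$. This yields
$$
\int\frac{d\vartheta}{R[\rho+\omega_{n,\vartheta}]}=U_n,\qquad
\int\frac{e(\vartheta)\,d\vartheta}{R[\rho+\omega_{n,\vartheta}]}=\epsilon_n^J\,\Gamma\,e^{\mathrm in^\top\phi}(1+E_n), \tag{5}
$$
where $\Gamma=J!\,2^{-J}u^{-J-1}\prod_j\eta_j$. Since $\mathcal C^M(\mathcal H)$ is a Banach algebra, $\|U_n\|\le K$ and $\|E_n\|\le K\epsilon$ uniformly in $n$. Note that $\Gamma(H_0)>0$.

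*Step 4: exact representation.* Define $(\mathcal Aa)_m=\sum_na_n(\mathcal FE_n)_{m-n}$. Because $M>J$,
$$
\sum_n(1+|n|)^{-M}(1+|m-n|)^{-M}\le K(1+|m|)^{-M}.
$$
Together with (4) this gives $|\mathcal Aa|_M\le K\epsilon|a|_M$. Fix $\epsilon$ so that $K\epsilon\le1/2$.

For real $v\in\mathcal C^M(\mathcal H)$ put $a=(I+\mathcal A)^{-1}\mathcal Fv$. By (4) and absolute convergence,
$$
\sum_na_ne^{\mathrm in^\top\phi}(1+E_n)=v.
$$
If $\|v\|$ is small, then $|a|_M\le1$, and the measure
$$
\nu(\{n\}\times d\vartheta)=\epsilon_n^{-J}\big[(1+|n|)^{-M}+\operatorname{Re}\{a_ne(\vartheta)\}\big]d\vartheta
$$
is nonnegative. It is finite because $M-J(r+p+1)=J+1$. By (5) it represents $b_0+\Gamma v$, where
$$
b_0=\sum_n\epsilon_n^{-J}(1+|n|)^{-M}U_n\in\mathcal C^M(\mathcal H)
$$
does not depend on $v$. Thus $b_0+\Gamma v\in\mathcal K$ for all small $v$.

By compactness, finitely many choices of $H_0$ give pairs $(b_{0,l},\Gamma_l)$ with $D=\sum_l\Gamma_l^2>0$ on $\mathcal H$. Writing $v=\sum_l\Gamma_l(\Gamma_lv/D)$ shows that $\sum_lb_{0,l}$ is an interior point of $\mathcal K$. ∎

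**Lemma S4 (Approximation).** *Every positive $b\in\mathcal C^M(\mathcal H)$ lies in the closure of $\mathcal K$.*

*Proof.* For $a\in\mathbb R^{p+1}$ let $\ell_a(x)=a^\top(x,-1)$ and $Q_H(a)=R[\omega_*\ell_a^{2p}](H)$. Let $e_H=(\theta,t)/|(\theta,t)|$. The form $Q_H$ has degree $2p$, and its coefficients are smooth in $H$. Since $\ell_{e_H}$ vanishes on $H$, we have $Q_H(a+se_H)=Q_H(a)$. Also $Q_H(y)>0$ for nonzero $y\perp e_H$. By compactness, $Q_H(y)\ge K^{-1}|y|^{2p}$ for such $y$.

Let $\psi\ge0$ be smooth with compact support in $\mathbb R^{p+1}$. For each $\lambda\ge1$ the function
$$
b_\lambda(H)=\int\frac{\lambda^p\psi(a)\,da}{R[\rho+\lambda^{2p}\omega_*\ell_a^{2p}](H)}
=\int_{\mathbb R}\int_{e_H^\perp}\frac{\psi(se_H+y/\lambda)}{R[\rho](H)+Q_H(y)}\,dy\,ds
$$
belongs to $\mathcal K$. The second expression follows by substituting $a=se_H+y/\lambda$.

Express $y$ in a local smooth orthonormal frame of $e_H^\perp$, and differentiate in $H$ up to $M$ times. On the support of the numerator, $|s|$ and $|y|/\lambda$ are bounded. The derivatives of the integrand are therefore dominated by $K(1+|y|)^{-2p}\,1\{|s|\le K\}$, which is integrable. For fixed $(s,y)$ they converge locally uniformly in $H$ as $\lambda\to\infty$. Hence, in $\mathcal C^M(\mathcal H)$,
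$$
b_\lambda(H)\to g(H)\int\psi(se_H)\,ds,\qquad g(H)=\int_{e_H^\perp}\frac{dy}{R[\rho](H)+Q_H(y)}.
$$
The function $g$ is positive and of class $\mathcal C^M$. Taking $\psi$ to be a radial bump times an even function of $a/|a|$ makes $\int\psi(se_H)\,ds$ equal to any prescribed positive smooth function on $\mathcal H$. Such functions approximate $b/g$ in $\mathcal C^M(\mathcal H)$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

(a) Let $k=p-d$. By linearity it suffices to consider $f$ with $Tf(L)=0$ for all $k$-flats $L$ meeting $\mathcal X$. Suppose that $f\not\equiv0$, and let $\varrho=\sup\{|x|:x\in\mathcal X,\ f(x)\ne0\}$. With $\delta$ from Lemma S1, choose $x_0\in\mathcal X$ such that $f(x_0)\ne0$ and $|x_0|^2>\varrho^2-\delta^2$.

Since $d\ge2$, we have $k+1\le p-1$. There is thus a $(k+1)$-flat $E$ through $x_0$ whose directions are orthogonal to $x_0$. On $E$ we have $|x|^2=|x_0|^2+|x-x_0|^2$, so $f(x)=0$ when $|x-x_0|\ge\delta$. Lemma S1 gives $f(x_0)=0$, a contradiction.

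(b) If $S$ is sufficient and $B\supset S$, then $\mu$ is constant on $(z+B^\perp)\cap\mathcal X$, with a value determined by $P_Sz$. So $S$ passes the check.

For the converse we must show that $\mu$ is constant on each fiber of $P_S$. Neither Lemma S1 nor part (a) uses that $\pi(\cdot\mid c)$ integrates to one. We may therefore restrict to a fiber, which reduces the claim to the case $S=\{0\}$. If $p=2$ there is nothing to prove. Otherwise $\mu_B$ equals a constant $c_B$ for each plane $B$, and we first show that these constants agree.

Let $G$ be the set of unit vectors $b$ for which $b^\top x$ has a unique maximizer $x_b$ on $\overline{\mathcal X}$. The set $G$ is dense, because the support function is differentiable almost everywhere. Let $b\in G\cap B$, and let $x\to x_b$ within $\mathcal X$. The sets $(x+B^\perp)\cap\mathcal X$ lie in $\{y:b^\top y=b^\top x\}$, so they shrink to $x_b$. Since $T\mu$ is an average of $\mu$ over such a set, $c_B=\mu(x_b)$.

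Any two vectors of $G$ lie in a common plane. Hence $\mu(x_b)$ has a single value $c_*$ for $b\in G$, and $T(\mu-c_*)=0$ on a dense set of $(p-2)$-flats.

If $L$ meets the open convex set $\mathcal X$, then $L\cap\partial\mathcal X$ is a null subset of $L$. By dominated convergence, $T(\mu-c_*)$ is continuous on the flats that meet $\mathcal X$, so it vanishes on all of them. Part (a) gives $\mu\equiv c_*$. ∎

### C.2 Proof of Proposition 1

Fix a positive $\rho$ and a positive $b$, both of class $\mathcal C^M$. By Lemma S3, $\mathcal K$ contains an open ball with some center $b_*$ and radius $s>0$. Choose $\tau>0$ with $b-\tau b_*>0$. By Lemma S4 there is $b'\in\mathcal K$ with $\|b-\tau b_*-b'\|<\tau s$. Then $(b-b')/\tau\in\mathcal K$, and so $b\in\mathcal K$.

Apply this to each pair $(\rho_l,b_l)$, obtaining $\nu_l$ and $\omega_{l,c}$ as in (2). Let $1/\gamma$ be the sum of the total masses of the $\nu_l$. Give the confounder $(l,c)$ the law $\gamma\nu_l(dc)$, and set
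$$
\pi(x\mid l,c)=\frac{\rho_l(x)+\omega_{l,c}(x)}{\int_{\mathcal X}(\rho_l+\omega_{l,c})}.
$$
The numerators are uniformly bounded below and uniformly bounded in $\mathcal C^r(\overline{\mathcal X})$, so the mechanism is $r$-regular. The confounder takes values in a standard Borel space and can be coded as a real number.

The normalizing constants cancel in (1), and $\omega_{l,c}=0$ on $\mathbb B$. For $x\in H\cap\mathbb B$ we obtain
$$
W(x,H)=\gamma\sum_l\rho_l(x)\int\frac{\nu_l(dc)}{R[\rho_l+\omega_{l,c}](H)}=\gamma\sum_l\rho_l(x)b_l(H).\qquad∎
$$

### C.3 Proof of Theorem 2

(a) Take $f$, $\rho_l$ and $b_l$ from Lemma S2, take the mechanism from Proposition 1, and let $\mu=f$. On $\mathcal H$ we have $Tf=\gamma\sum_lb_lR[f\rho_l]=0$. On every other hyperplane $f$ itself vanishes.

(b) Write $X=(X',X'')\in\mathbb R^s\times\mathbb R^{p-s}$. Let $(X'',C)$ and $f$ be as in part (a), in dimension $p-s\ge2$. Let $X'$ be uniform on $(0,1)^s$ and independent of $(X'',C)$. Put
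$$
\mu(x)=|x'|^2+f(x''),\qquad S=\mathbb R^s\times\{0\}.
$$
If $B\supset S$ has dimension $s+1$, then $z+B^\perp=\{z'\}\times H$ for a hyperplane $H$ of $\mathbb R^{p-s}$. Hence $\mu_B(z)=|z'|^2$, and $S$ passes the one-index check.

Suppose that the derivative of $\mu$ in a direction $(v',v'')$ vanishes identically. Varying $x'$ gives $v'=0$. Then $v''=0$, because $f$ is nonzero and supported in $\mathbb B$. So the CCMS is $\mathbb R^p$. ∎

### C.4 Proof of Theorem 3

Rescale $X$ so that $\tau=2\sigma^2(C)\in[1,\kappa]$, and put $\alpha=k/2$. Let $G_\gamma$ denote a gamma variable with shape $\gamma$ and unit scale, independent of $C$. Then
$$
Tf(z+B^\perp)=\mathbb Ef(z+\xi),\qquad\xi=P_{B^\perp}X .
$$
The vector $\xi$ is spherically symmetric in $B^\perp$, and $V=|\xi|^2$ has the law of $\tau G_\alpha$. In particular $\Lambda(a)=\mathbb Ee^{-aV}$.

**Necessity in (a).** For $\operatorname{Re}a\ge0$, the transform of $e^{-a|x|^2}$ is $\Lambda(a)e^{-a|z|^2}$. If $\Lambda(a)=0$, then $\operatorname{Re}e^{-a|x|^2}$ is a bounded nonzero function whose $d$-index surfaces all vanish.

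**Sufficiency in (a).** Assume that $\Lambda$ has no zero with $\operatorname{Re}a\ge0$. Suppose that a bounded continuous $f\not\equiv0$ lies in the kernel of $T$.

*Step 1: separation of variables.* There is a spherical harmonic $Y'$, of some degree $\ell$, such that $s\mapsto\langle f(s\,\cdot),Y'\rangle$ is not identically zero. Let $Y(x)=(x_1+\mathrm ix_2)^\ell$. The kernel is invariant under orthogonal maps. By Fubini's theorem it contains
$$
\int_{O(p)}\langle Y,Y'\circ O\rangle\,(f\circ O)\,dO.
$$
By Schur orthogonality, this function is a nonzero multiple of $\langle f(|x|\,\cdot),Y'\rangle\,Y(x/|x|)$. We may thus assume that
$$
f(x)=(x_1+\mathrm ix_2)^\ell\,\Phi(|x|^2),
$$
where $t^{\ell/2}\Phi(t)$ is bounded, continuous and not identically zero on $(0,\infty)$.

Take $z=\sqrt t\,e_1$. If $d\ge2$, choose $B$ to contain $e_1$ and $e_2$. This gives $\mathbb E\Phi(t+V)=0$, and we put $N=0$.

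If $d=1$, choose $B=\mathbb Re_1$ and put $N=\lfloor\ell/2\rfloor$. Given $V$, the odd moments of $\xi_2$ vanish, and its moment of order $2j$ is a constant times $V^j$. Hence
$$
\mathbb E\{(\sqrt t+\mathrm i\xi_2)^\ell\mid V\}=t^{\ell/2-N}Q(t,V),
$$
where $Q$ is a homogeneous polynomial of degree $N$ with $Q(t,0)=t^N$. Write $Q(t,V)=\sum_{j=0}^Nc_jV^j(t+V)^{N-j}$, so that $c_0=1$.

In both cases, with $\Psi_j(t)=t^{N-j}\Phi(t)$ and $c_0=1$,
$$
\sum_{j=0}^Nc_j\,\mathbb E\{V^j\Psi_j(t+V)\}=0,\qquad t>0. \tag{6}
$$
Each $\Psi_j$ is bounded on $[t_0,\infty)$ for every $t_0>0$.

*Step 2: an operator identity.* On the bounded continuous functions on a half-line $[t_0,\infty)$, define $\mathsf U^\gamma\Psi(t)=\mathbb E\Psi(t+G_\gamma)$. These operators have norm one and form a semigroup in $\gamma$. The operator $\mathsf U=\mathsf U^1$ is injective, since $\Psi=\mathsf U\Psi-(\mathsf U\Psi)'$. So is $\mathsf U^\alpha$, whose square is $\mathsf U^k$.

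Operators of the form $\Psi\mapsto\int\Psi(\cdot+s)\,\nu(ds)$ compose by multiplying the Laplace transforms of their measures. The transform for $\mathsf U$ is $w=1/(1+a)$, and
$$
(1+a\tau)^{-\gamma}=\tau^{-\gamma}w^\gamma\{1-(1-1/\tau)w\}^{-\gamma}.
$$
Multiplying a gamma density by $s^j$ raises its shape by $j$. It follows that
$$
\mathbb E\{V^j\Psi(t+V)\}=\mathsf U^{\alpha+j}g_j(\mathsf U)\Psi(t), \tag{7}
$$
where
$$
g_j(w)=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)}\,\mathbb E\big[\tau^{-\alpha}\{1-(1-1/\tau)w\}^{-\alpha-j}\big].
$$
Since $1\le\tau\le\kappa$, each $g_j$ is analytic on a neighborhood of the closed unit disc.

*Step 3: $g_0(\mathsf U)$ is invertible.* Let $w=1/(1+a)$ with $\operatorname{Re}a<0$ and $a\ne-1$. Comparing Laplace transforms shows that $w-\mathsf U$ has the bounded inverse
$$
\Psi\mapsto w^{-1}\Psi+w^{-2}\int_0^\infty e^{as}\Psi(\cdot+s)\,ds.
$$
So the spectrum of $\mathsf U$ lies in $\{0\}\cup\{1/(1+a):\operatorname{Re}a\ge0\}$. The function $g_0$ has no zero on this set, because $g_0(0)>0$ and $g_0\{1/(1+a)\}=(1+a)^\alpha\Lambda(a)$. By the spectral mapping theorem, $g_0(\mathsf U)$ is invertible. By translation, the norm of its inverse is the same on every half-line.

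*Step 4: conclusion.* Substitute (7) into (6) and cancel $\mathsf U^\alpha$. On every half-line $[t,\infty)$ with $t>0$,
$$
\Psi_0=-g_0(\mathsf U)^{-1}\sum_{j=1}^Nc_jg_j(\mathsf U)\mathsf U^{j-1}(\mathsf U\Psi_j).
$$
Let $\bar\Psi(t)=\sup_{s\ge t}|\Psi_0(s)|$, and fix $t_0>0$. For $s\ge t_0$ and $1\le j\le N$ we have $|\Psi_j(s)|\le K\bar\Psi(s)/s$, and this bound is nonincreasing in $s$. Therefore
$$
\bar\Psi(t)\le K\int_t^\infty e^{t-s}\,\frac{\bar\Psi(s)}s\,ds\le\frac Kt\,\bar\Psi(t),\qquad t\ge t_0,
$$
with $K$ independent of $t$. So $\bar\Psi(t)=0$ for large $t$. Grönwall's inequality, applied backward to the first bound, gives $\bar\Psi=0$ on $[t_0,\infty)$. Since $t_0$ is arbitrary, $\Phi\equiv0$, a contradiction.

**Parts (b) and (c).** Put $\varphi=\arcsin\{(\kappa-1)/(\kappa+1)\}<\pi/2$. The hypotheses of (b) say exactly that $\alpha\varphi<\pi$, and those of (c) say that $\alpha\varphi\ge\pi$.

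For $1\le\tau_1<\tau_2\le\kappa$, the map $a\mapsto(1+a\tau_2)/(1+a\tau_1)$ sends $\{\operatorname{Re}a\ge0\}$ into the disc with diameter $[1,\kappa]$. Every point of this disc has argument at most $\varphi$ in absolute value. For fixed $a$, the nonzero numbers $(1+a\tau)^{-\alpha}$ therefore lie in a closed sector of opening $\alpha\varphi$. If $\alpha\varphi<\pi$, their mean $\Lambda(a)$ is nonzero. This proves (b).

As $y$ runs from $0$ to $\kappa^{-1/2}$, the difference $\arctan(\kappa y)-\arctan y$ runs from $0$ to $\varphi$. If $\alpha\varphi\ge\pi$, some $y>0$ makes it equal to $\pi/\alpha$. Then $(1+\mathrm iy)^{-\alpha}$ and $(1+\mathrm i\kappa y)^{-\alpha}$ are negative multiples of each other. A suitable law for $\tau$ on $\{1,\kappa\}$ gives $\Lambda(\mathrm iy)=0$, and all $d$-index surfaces of $\cos(y|x|^2)$ vanish. This proves (c). ∎
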